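# One highly private contingency table for every test

Claude

*Autonomous unpublished manuscript*

**Abstract**

A private contingency table is published before its users choose their hypotheses, whereas a mechanism designed for one test can spend the whole privacy budget on that test. We ask how much is lost by publishing first. For tables with $d$ cells, we construct a single $\mu$-Gaussian differentially private ($\mu$-GDP) release from which every other $\mu$-GDP mechanism can be simulated. The probability of every event is reproduced on the probit scale up to an additive error that does not depend on the sample size $n$. In the high-privacy regime $\mu=\mu_0/\sqrt n$, the smallest possible error lies between $0.559d$ and $0.565d$ when $d$ is large and $n\to\infty$. It is $o(\sqrt n)$ if and only if $d=o(\sqrt n)$. We also prove a private version of Hoeffding's theorem, in which our release attains the optimal error exponent for all null hypotheses, levels and alternatives simultaneously. The usual Gaussian table does not attain these exponents when $d\ge3$, although the two tables can be coupled to agree with probability tending to one.

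**KEYWORDS**
comparison of experiments, contingency table, error exponent, Gaussian differential privacy, universal optimality

## 1 | INTRODUCTION

A statistical agency usually publishes a contingency table once, without knowing what will be asked of it. If the counts are exact, nothing is lost, since the table is sufficient. If they are perturbed to satisfy differential privacy (DP), the choice of noise limits every later analysis. Jung and Kwak (2024), following Gaboardi et al. (2016) and Rogers and Kifer (2017), calibrate tests of goodness of fit (GOF), independence and equality of paired proportions from a table with Gaussian noise. They work in a *high-privacy regime*, where the parameter of Gaussian differential privacy (GDP) is $\mu=\mu_0/\sqrt n$. In this regime, sampling error and privacy noise have the same order of magnitude, and their large deviations have the same exponential order.

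In this paper, we ask whether one table can serve all tests as well as mechanisms designed separately for each, *with no increase in the privacy budget*. The Gaussian table cannot. For GOF against dense alternatives, its error exponent is no better than what a well-designed test achieves with budget $\mu\sqrt{2/d}$. However, the defect can be repaired by changing the noise with vanishing probability. The repaired release is exactly $\mu$-GDP and retains the $\chi^2$ theory of the Gaussian table. It can also simulate any $\mu$-GDP mechanism, on any output space, with an error of order $d$ on the probit scale. For large $d$, we show that no release improves this error by as much as 1%. Error probabilities against fixed alternatives have probits of order $\sqrt n$, so an error of order $d$ leaves every exponential rate intact.

Exact universal optimality is known for a single count: for Bayesian users under pure DP (Ghosh et al., 2009), and for one-sided binomial tests (Awan & Slavković, 2018; Awan & Vadhan, 2023). Brenner and Nissim (2014) proved that it fails for histograms under pure DP. General results on approximate optimality, such as those of Asi and Duchi (2020), allow multiplicative losses. Our noise borrows from the $K$-norm mechanism of Hardt and Talwar (2010) the idea of shaping the density by the sensitivity norm. Steinke and Ullman (2016) correct large Gaussian errors by a different method, which uses part of the budget. The optimality results for Gaussian noise in Dong et al. (2021) and Wei et al. (2026) concern mean squared error, and so do not conflict with ours.

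Among results on private testing, Canonne et al. (2019) determine the sample complexity of simple hypotheses up to constants. Dolera and Favaro (2021) study large deviations of the likelihood ratio test for a given perturbation of a table. Chen et al. (2026) study Bahadur efficiency under GDP when the noise is asymptotically negligible. The closest formula to our exponent is due to Jacobsen et al. (2026). For a given pair of distributions, they show that the optimal growth rate of $\epsilon$-DP e-values is an infimal convolution of Kullback–Leibler divergence and total variation. Their mechanism depends on the pair. To our knowledge, the optimal exponents in the high-privacy regime were not known, nor was any single release known to attain them.

Section 1.1 defines the loss incurred by publishing first. Section 2 presents the mechanism, the lower bounds and the optimal tests. Section 3 compares the new table with the Gaussian one, and Section 4 discusses limitations. All proofs are in Appendix A.

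### 1.1 | GDP and deficiency

Let $d\ge2$, and let $\mathcal X$ be the set of vectors of $d$ nonnegative integers with publicly known sum $n$. For an $r\times c$ table, $d=rc$. Two tables are neighbours if they differ by a *move* $\mathbf e_i-\mathbf e_{i'}$, $i\ne i'$. We write
$$\|z\|=\tfrac12\|z\|_1,\qquad H=\{z\in\mathbb R^d:\mathbf 1^\top z=0\},$$
so that $\|x-y\|$ is the least number of moves from $x$ to $y$. Let $\Pi$ be the orthogonal projection onto $H$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Psi=1-\Phi$. The letter $C$ denotes absolute constants that may change from line to line.

For probability measures $P$ and $Q$, define
$$\rho(P,Q)=\inf\big\{c\ge0:\ \Phi^{-1}(Q(B))\le\Phi^{-1}(P(B))+c\ \text{ for all events }B\big\}.$$
Taking complements shows that $\rho$ is symmetric, and it satisfies the triangle inequality. The map $a\mapsto\Phi(\Phi^{-1}(a)+c)$ is concave. By Jensen's inequality, a bound $\rho\le c$ therefore extends to randomized tests and is preserved by post-processing and by mixing.

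A mechanism $\mathcal M=(\mathcal M_x)_{x\in\mathcal X}$ is a family of distributions on an arbitrary measurable space. It is $\mu$-GDP in the sense of Dong et al. (2022) exactly when
$$\rho(\mathcal M_x,\mathcal M_y)\le\mu\|x-y\|\qquad(x,y\in\mathcal X).$$
In particular, a test with rejection probability $\phi(x)$ is $\mu$-GDP when $\Phi^{-1}\circ\phi$ is $\mu$-Lipschitz (Awan & Vadhan, 2023). A private test on the ordered records can be averaged over their orderings, so under multinomial sampling it suffices to consider tests on $\mathcal X$. The *Gaussian table* is the $\mu$-GDP mechanism $x+N(0,2\mu^{-2}\mathbf I_d)$.

Following Blackwell (1953) and Le Cam (1964), we compare mechanisms by simulation, but we measure the error by $\rho$ so that rare events count. The *deficiency* of a $\mu$-GDP release $\mathcal U$ is
$$\delta(\mathcal U)=\sup_{\mathcal M}\ \inf_K\ \max_{x\in\mathcal X}\ \rho(K\mathcal U_x,\mathcal M_x), \tag{1}$$
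where $\mathcal M$ ranges over all $\mu$-GDP mechanisms and $K$ over Markov kernels. Let $\delta^*(n,d,\mu)$ be the infimum of $\delta(\mathcal U)$ over all $\mu$-GDP releases.

If $\delta(\mathcal U)<c$, every $\mu$-GDP test can be replaced by a test computed from $\mathcal U$ whose power function is within $c$ probit units of the original, under every sampling model. Releasing nothing has deficiency at most $n\mu$.

## 2 | A NEARLY UNIVERSAL PRIVATE TABLE

### 2.1 | The mechanism

The mechanism has one tuning parameter $s\ge4d^{1/4}$. Put
$$\eta=(4+3s)e^{-s^2/2},\qquad \tau=\frac1{1-2\eta},\qquad r_0=\tau\Big(\frac d{\sqrt\pi}+s\sqrt d\Big),\qquad k=sr_0 .$$
Then $\eta<0.01$ and $k\ge2(d+2)$. Define
$$R=r_0\exp\Big\{\frac{s^2+(d+2)\log(8r_0)}{k-d-2}\Big\},\qquad W(r)=k\log^+\frac r{r_0}+\frac12(r-R)_+^2 . \tag{2}$$
Let $\gamma$ be the density on $H$ of $N(0,2\tau^2\Pi)$, and set
$$f_0(z)=\min\big\{\gamma(z),\ \gamma(0)e^{-W(\|z\|)}\big\},\qquad f_j(z)=\gamma(0)e^{-W(\max\{R,\ \|z\|+j\})}\quad(j\ge1). \tag{3}$$
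Draw $(Z,J)\in H\times\{0,1,2,\dots\}$, independently of the data, with density proportional to $f_j(z)$. The release is
$$\mathcal U^s(x)=(u,J),\qquad u=x+Z/\mu .$$

Almost always $J=0$. In that case the noise is Gaussian, except that it is occasionally redrawn when its $\ell_1$ norm is too large relative to its $\ell_2$ norm. The rare values $J\ge1$ tell the analyst when to imitate a rare output of another mechanism.

The vector $u$ has total $n$, and it can be turned into a true contingency table. Let $u_+$ be its positive part, and let $\hat x\in\mathcal X$ be a table nearest to $nu_+/\mathbf 1^\top u_+$ in $\|\cdot\|$. Our simulations of other mechanisms use only $(\hat x,J)$.

> **Theorem 1.** Let $n\ge1$, $d\ge2$, $\mu>0$ and $s\ge4d^{1/4}$.
>
> (i) $\mathcal U^s$ is $\mu$-GDP.
>
> (ii) The law of $(Z,J)$ is within total variation distance $3\sqrt d\,\eta$ of the law of $(Z_0,0)$, where $Z_0\sim N(0,2\Pi)$.
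>
> (iii) $\displaystyle\delta(\mathcal U^s)\le\frac d{\sqrt\pi}+\frac{d\mu}2+C\sqrt d\,s\log s$.

For $s=4d^{1/4}$, the last term is $O(d^{3/4}\log d)$. The bound does not involve $n$, and the release has the same budget as the mechanisms it simulates.

The main step in (iii) is Lemma 2. It splits the output distribution of an arbitrary GDP mechanism at one table into layers of increasing rarity. On each layer, the likelihood ratios to all other tables in a fine net are controlled simultaneously. The release is designed so that layer $j$ can be produced when $J=j$.

### 2.2 | The price of universality

Let $-a_1=-1.01879\ldots$ be the largest zero of the derivative of the Airy function, and put
$$c_*=(2a_1/3)^{3/2}=0.5597\ldots$$
The constant in Theorem 1 is $1/\sqrt\pi=0.5641\ldots$

> **Theorem 2.** (i) If $\mu\le1$, then $\delta^*(n,d,\mu)\ge\min\{d,n\mu\}/80-C$.
>
> (ii) If $\mu\le d^{-3}$ and $n\mu\ge2d^2$, then $\delta^*(n,d,\mu)\ge c_*d-C\sqrt{d\log d}$.
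>
> Both bounds remain true if the supremum in (1) is restricted to tests.

These bounds apply to all releases, whether or not they add noise to the counts. Together with Theorem 1 and the bound $\delta^*\le n\mu$, they show that $1+\delta^*$ has order $1+\min\{d,n\mu\}$ whenever $\mu\le1$. They also give the following.

> **Corollary 1.** Let $\mu=\mu_0/\sqrt n$. For each $d$,
> $$c_*d-C\sqrt{d\log d}\ \le\ \liminf_{n\to\infty}\delta^*\ \le\ \limsup_{n\to\infty}\delta^*\ \le\ \frac d{\sqrt\pi}+Cd^{3/4}\log d .$$
> If $d$ varies with $n$, then $\delta^*=o(\sqrt n)$ if and only if $d=o(\sqrt n)$.

A probability $e^{-n\lambda+o(n)}$ with $\lambda>0$ has probit $-\sqrt{2n\lambda}+o(\sqrt n)$. Thus, when $d=o(\sqrt n)$, one release reproduces the exponential error rates of every $\mu$-GDP test, estimator and selection rule.

### 2.3 | Tests with optimal error exponents

From here until Section 4, $d$ is fixed, $\mu=\mu_0/\sqrt n$ and $s=\max\{4d^{1/4},\log n\}$. Lemma 1 shows that $R=o(\sqrt n)$. Let $x$ be multinomial with probability vector $p$ in the closed simplex $\mathcal S_d$, and consider
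$$H_0:p\in\mathcal P_0$$
for an arbitrary nonempty $\mathcal P_0\subset\mathcal S_d$. A single point gives GOF, the product distributions give independence, and $\{p_{12}=p_{21}\}$ gives McNemar's hypothesis.

For $w\in\mathcal S_d$, define
$$\Gamma(w\,|\,p)=\min_{q\in\mathcal S_d}\Big\{\mathrm{KL}(q\,|\,p)+\frac{\mu_0^2}2\|w-q\|^2\Big\},\qquad \Gamma_0(w)=\inf_{p_0\in\mathcal P_0}\Gamma(w\,|\,p_0),$$
where $\mathrm{KL}(q\,|\,p)=\sum_iq_i\log(q_i/p_i)$. For $\lambda>0$, let
$$\mathcal E(\lambda,p)=\min\{\Gamma(w\,|\,p):\ \Gamma_0(w)\le\lambda\}.$$
Our test rejects $H_0$ when
$$\sqrt{2n\,\Gamma_0(\hat x/n)}\ >\ R+\frac{d\mu}2+\sqrt{2\log\{(n+1)^d/\alpha\}} . \tag{4}$$

> **Theorem 3.** Fix $\mathcal P_0$ and $\lambda>0$.
>
> (i) Every sequence of $\mu$-GDP tests of level $e^{-n\lambda}$ has type II error at least $\exp\{-n\mathcal E(\lambda,p)-o(n)\}$ at every $p$.
>
> (ii) The test (4) has level $\alpha$ for every $n$ and $\alpha\in(0,1)$. With $\alpha=e^{-n\lambda}$, its type II error is $\exp\{-n\mathcal E(\lambda,p)+o(n)\}$ at every $p$.

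This is the theorem of Hoeffding (1965) with $\mathrm{KL}$ replaced by $\Gamma$. The competitors in (i) may be designed for the particular $\mathcal P_0$, $\lambda$ and $p$. The table $\hat x$ depends on none of them, so any number of optimal tests together cost the privacy budget of one. Moreover, $\hat x$ has total $n$. Jung and Kwak (2024) raise testing from tables with this property as a question for future work.

## 3 | COMPARISON WITH THE GAUSSIAN TABLE

### 3.1 | Fixed significance levels

The Gaussian table is the sum of $x+N(0,2\mu^{-2}\Pi)$, the rank-deficient mechanism of Kim et al. (2023), and an independent term $\zeta\mathbf 1$ with $\zeta\sim N(0,2/(d\mu^2))$. An analyst can generate $\zeta$ without access to the data.

By Theorem 1(ii), the total variation distance between $u+\zeta\mathbf 1$ and the Gaussian table tends to zero faster than any power of $n$, uniformly in $x$. Every test designed for the Gaussian table, including those of Jung and Kwak (2024), therefore keeps its limiting level and its limiting power along any sequence of alternatives.

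### 3.2 | Small significance levels

Consider GOF for a vector $p_0$ with positive entries, and fix $p\ne p_0$. If $0<\lambda<\Gamma(p\,|\,p_0)$, then $\mathcal E(\lambda,p)>0$. Hence the test (4) of level $e^{-n\lambda}$ has power tending to one at $p$. For the Gaussian table, the relevant quantity is
$$\Gamma_{\rm G}(p\,|\,p_0)=\min_{q\in\mathcal S_d}\Big\{\mathrm{KL}(q\,|\,p_0)+\frac{\mu_0^2}4\|p-q\|_2^2\Big\}.$$

> **Theorem 4.** (i) Any tests based on the Gaussian table whose power at $p$ tends to one have size at least $\exp\{-n\Gamma_{\rm G}(p\,|\,p_0)-o(n)\}$.
>
> (ii) If $d\ge3$, then $\Gamma_{\rm G}(p\,|\,p_0)<\Gamma(p\,|\,p_0)$ for almost every $p$.
>
> (iii) If $d\ge3$, the deficiency of the Gaussian table is at least $c\sqrt n$ for all large $n$, where $c=c(d,\mu_0)>0$.

Thus the deficiency of the Gaussian table has the same order as that of releasing nothing.

For an example, let $d$ be even and $p_0$ uniform. Let half the entries of $p$ equal $(1+\omega)/d$ and half equal $(1-\omega)/d$, so that $\omega$ is Cohen's effect size. By convexity and symmetry, both minima are attained at vectors of the same form. With $D(\theta)=\frac12\{(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\}$, we obtain
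$$\Gamma=\min_\theta\Big\{D(\theta)+\frac{\mu_0^2(\omega-\theta)^2}8\Big\},\qquad \Gamma_{\rm G}=\min_\theta\Big\{D(\theta)+\frac{\mu_0^2(\omega-\theta)^2}{4d}\Big\}.$$
So $\Gamma_{\rm G}$ is the optimal exponent for the smaller budget $\mu_0\sqrt{2/d}$. Writing $\sigma^2=2/\mu_0^2$ and using $D(\theta)\sim\theta^2/2$, we find
$$\lim_{\omega\to0}\frac{\Gamma}{\Gamma_{\rm G}}=\frac{1+d\sigma^2}{1+2\sigma^2}.$$
For $d=20$ and $\sigma=1$, a setting used by Jung and Kwak (2024), this ratio is $7$.

## 4 | DISCUSSION

For a fixed number of cells and $\mu\le1$, the class of $\mu$-GDP mechanisms has a most informative member up to a bounded error on the probit scale. In the high-privacy regime, a curator can therefore publish one table that has the fixed-level behaviour of the Gaussian table and the optimal error exponent for every test.

The gain concerns very small error probabilities. An error of $0.56d$ probit units says little about tests at level $0.05$, and we have not optimized the constant $C$. The simulation kernels are explicit but need not be efficiently computable. Finally, we have bracketed the leading constant of $\delta^*$ between $0.5597$ and $0.5642$ but have not determined it. Our lower bound uses GDP only through Hellinger distances, and closing the gap may require the full trade-off function.

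## APPENDIX A: PROOFS AND TECHNICAL DETAILS

### A.0.1 | Preliminaries

We use the log-concavity of $\Psi$ and the standard bounds
$$\Psi(t+a)\le e^{-at-a^2/2}\Psi(t),\qquad \frac{\varphi(t)}{1+t}\le\Psi(t)\le\frac12e^{-t^2/2}\qquad(a,t\ge0). \tag{A1}$$
The lower bound gives $1/\Psi(t)\le3(1+t)e^{t^2/2}$. Integrating it as a bound on the hazard rate gives $2\Psi(t)\ge e^{-t-t^2/2}$.

The rounding of $u$ satisfies
$$\|\hat x-x\|\le\min\{2\|u-x\|,\ \|u-x\|+d/2\}\qquad(x\in\mathcal X). \tag{A2}$$
Indeed, replacing $u$ by $u_+$ reduces its $\ell_1$ distance to $x$ by the total negative mass of $u$. Rescaling to $u'=nu_+/\mathbf 1^\top u_+$ increases the distance by at most the same amount. Hence $\|u'-x\|\le\|u-x\|$. Also $\|\hat x-u'\|\le\min\{\|u'-x\|,d/2\}$, because some table is obtained from $u'$ by rounding each entry up or down.

### A.0.2 | The noise distribution and proof of Theorem 1(i) and (ii)

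> **Lemma 1.** Let $A=W(R)+d\log(4dr_0)$. Then:
>
> (a) $P(\|Z\|+J>R+t)\le\Psi(t)$ for $t\ge0$;
>
> (b) $P(\|Z\|<1/(4d),\,J=j)\ge2e^{-A}\Psi(j)$ for $j\ge0$;
>
> (c) $R\le d/\sqrt\pi+C\sqrt d\,s\log s$ and $A\le s^2+Cd\log s$.

*Proof.* By (2), $e^{W(R)}=e^{s^2}(8R)^{d+2}$ and $R>r_0\ge\max\{s+1,d/2\}$.

Let $G$ have density $\gamma$. Then $\mathrm E\|G\|\le\tau d/\sqrt\pi$, and $\|G\|$ is a $\tau\sqrt{d/2}$-Lipschitz function of a standard normal vector. Gaussian concentration gives
$$P(\|G\|>r_0)\le e^{-s^2}. \tag{A3}$$
Put $V=\gamma(0)\,\mathrm{vol}\{z\in H:\|z\|\le1\}$. On this ball $\|z\|_2^2\le2$, so $\gamma\ge\gamma(0)e^{-1/2}$ there and $V\le2$. By (A3), $Vr_0^{d-1}\ge1/2$.

Let $\Omega$ be the complement of $\{j=0,\|z\|\le r_0\}$. Off $\Omega$, we have $f_0=\gamma$. Partition $\Omega$ into
$$\Omega_1=\{j=0,\ r_0<\|z\|\le R\},\quad \Omega_2=\{j\ge1,\ \|z\|+j\le R\},\quad\Omega_3=\{\|z\|+j>R\}.$$
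Define $g(z,j)=W'(\|z\|+j)$ on $\Omega_1\cup\Omega_3$, and $g=0$ on $\Omega_2$. We claim that, integrating over $z$ and summing over $j$,
$$\int_\Omega\frac{f_j(z)}{\Psi(g(z,j))}\le\eta . \tag{A4}$$

On $\Omega_1$, we have $g\le s$ and $f_0\le\gamma$. By (A3), the contribution is at most $3(1+s)e^{-s^2/2}$.

On $\Omega_2$, there are at most $R$ values of $j$. The contribution is at most $4R^de^{-W(R)}$.

On $\Omega_3$, write $r=\|z\|+j$. Then $g=r-R+k/r$, so $1+g\le r$, and
$$W(r)-\frac{g^2}2\ \ge\ W(R)-\frac{s^2}2+k\Big(\log\frac rR-1+\frac Rr\Big)\ \ge\ W(R)-\frac{s^2}2+(d+2)\Big(\log\frac rR-1\Big).$$
The second inequality holds because the expression multiplying $k$ is nonnegative. The image under $(z,j)\mapsto r$ of $\gamma(0)\,dz$ times counting measure has density
$$V(d-1)\sum_{0\le j<r}(r-j)^{d-2}\le4dr^{d-1}.$$
The contribution of $\Omega_3$ is therefore at most
$$12d\,e^{s^2/2-W(R)}\int_R^\infty r^d\Big(\frac{eR}r\Big)^{d+2}dr=12d\,e^{d+2}R^{d+1}e^{s^2/2-W(R)} .$$
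Since $d\le2R$ and $(8/e)^4>25$, the contributions of $\Omega_2$ and $\Omega_3$ total at most $(8R)^{d+2}e^{s^2/2-W(R)}=e^{-s^2/2}$. This proves (A4). It follows from (A3) and (A4) that the normalizing constant $\kappa=\sum_j\int f_j$ lies in $[1-\eta,1+\eta]$.

(a) On the event in question, $g\ge t$. By (A4), its probability is at most $\eta\Psi(t)/\kappa\le\Psi(t)$.

(b) Let $\|z\|\le1$. If $r=\|z\|+j>R$, then
$$W(r)-W(R)\le s(r-R)+\tfrac12(r-R)^2\le\tfrac12(r-R+s)^2\le\tfrac12j^2 .$$
Hence $f_j(z)\ge\gamma(0)e^{-W(R)-j^2/2}$ for all $j\ge1$. The same bound holds for $j=0$, since $f_0(z)\ge\gamma(0)e^{-1/2}$. The probability in (b) is thus at least
$$2\Psi(j)e^{-W(R)}V(4d)^{-(d-1)}/\kappa\ \ge\ 2e^{-A}\Psi(j).$$

(c) Since $d\le s^4$, we have $\eta d\le C$ and $\log(8r_0)\le C\log s$. The first bound gives $r_0\le d/\sqrt\pi+Cs\sqrt d$. The second, with (2) and $k-d-2\ge k/2$, gives
$$r_0\log(R/r_0)\le2s+Cd(\log s)/s .$$
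The right side is at most $Cr_0$, so $R/r_0\le C$ and $R-r_0\le Cr_0\log(R/r_0)$. It is also at most $C\sqrt d\,s\log s$, because $\sqrt d\le s^2$. This proves the bound on $R$. The bound on $A$ follows from $W(R)=s^2+(d+2)\log(8R)$. □

*Proof of Theorem 1(i).* Fix a move $v$. Each $f_j$ is positive, even and locally Lipschitz. The score $S=-\partial_v\log f_J(Z)$ therefore exists almost surely and has a symmetric distribution. At almost every $(z,j)$, at least one of the following holds:

- $j=0$, $f_0(z)=\gamma(z)$ and $S=v^\top z/(2\tau^2)$;
- $(z,j)\in\Omega$ and $|S|\le g(z,j)$.

The second case uses $\|v\|=1$. Under $\gamma$, the variable $v^\top z/(2\tau^2)$ has the law of $N/\tau$, where $N\sim N(0,1)$.

Let $L(t)=\mathrm E(N-t)_+=\varphi(t)-t\Psi(t)$. Then $(g-t)_+\le L(t)/\Psi(g)$, and $\mathrm E(N/\tau-t)_+\le L(t)/\tau$ for $t\ge0$. By (A4),
$$\mathrm E(S-t)_+\le\frac{1/\tau+\eta}{1-\eta}\,L(t)=L(t)\qquad(t\ge0).$$
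By the symmetry of $S$ and $N$, this holds for all real $t$. For an event $B$ of probability $\Psi(t)$, we obtain $\mathrm E[S1_B]\le t\Psi(t)+L(t)=\varphi(t)$. The same argument applies to $-S$, so
$$|\mathrm E[S1_B]|\le\varphi(\Phi^{-1}(P(B))). \tag{A5}$$

Now let $b(\theta)=P\{(Z+\theta v,J)\in B\}$. If $B$ or its complement is null, then $b$ is constant. Otherwise $0<b<1$. By Fubini's theorem, $b$ is absolutely continuous with
$$b'(\theta)=\mathrm E\big[S\,1\{(Z+\theta v,J)\in B\}\big].$$
By (A5), $\Phi^{-1}\circ b$ is 1-Lipschitz. Replacing $x$ by $x+v$ amounts to shifting $Z$ by $\mu v$, which proves $\mu$-GDP. □

*Proof of Theorem 1(ii).* Off $\Omega$, the laws of $(Z,J)$ and $(G,0)$ share mass at least $(1-\eta)/(1+\eta)\ge1-2\eta$. Also, the divergence $\mathrm{KL}$ of $N(0,1)$ from $N(0,\tau^2)$ is at most $(\log\tau)^2$. By Pinsker's inequality, the total variation distance is at most $2\eta+\sqrt{d/2}\log\tau\le3\sqrt d\,\eta$. □

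### A.0.3 | Decomposition of an arbitrary GDP mechanism

Let $\ell=\lceil1/(d\mu)\rceil$ and $h=\ell\mu\ge1/d$. Define the net
$$\mathcal N=\{x\in\mathcal X:\ \ell\text{ divides }x_2,\dots,x_d\}.$$
Distances within $\mathcal N$ are multiples of $\ell$. Moving the remainders to the first cell shows that every table is within distance $d(\ell-1)<1/\mu$ of $\mathcal N$.

> **Lemma 2.** There is a number $b_d\le C\sqrt d\log(2d)$ with the following property. For every $\mu$-GDP mechanism $\mathcal M$ and every $y\in\mathcal N$, there are probability measures $K_{y,j}$, $j\ge0$, such that
> $$K_{y,j}\le\frac{2\,\mathcal M_x}{\Psi(j+b_d+\mu\|x-y\|)}\quad\text{for all }x\in\mathcal N,\qquad\text{and}\qquad\sum_{j\ge0}2\Psi(j)K_{y,j}\ge\mathcal M_y . \tag{A6}$$

*Proof.* The measures $\mathcal M_x$ are mutually absolutely continuous. Put $\Lambda_x=d\mathcal M_x/d\mathcal M_y$, with $\Lambda_y=1$. Fix $j$, and for $i\ge0$ define
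$$\beta_i=\frac{\Psi(j+1)}{(2i+3)^{2d}},\qquad t_0=j+1+3\sqrt d,\qquad t_{i+1}=t_i+h+\frac{2d}{(i+1)(3\sqrt d+i/d)},\qquad\theta_i=\frac{\Psi(t_i)}{\beta_i}.$$
Then $t_i\le j+b_d+ih$, where
$$b_d=1+3\sqrt d+\sum_{i\ge0}\frac{2d}{(i+1)(3\sqrt d+i/d)}\le C\sqrt d\log(2d).$$
The last bound follows by splitting the sum at $i=d^2$. The convergence of this series is what makes Theorem 1(iii) independent of $n$.

By (A1), $\theta_0\le1$. Moreover, $t_i\ge3\sqrt d+i/d$ and $\log(\beta_i/\beta_{i+1})\le2d/(i+1)$, so (A1) also gives
$$\theta_{i+1}\beta_i\le\Psi(t_i+h). \tag{A7}$$

For each $x'\in\mathcal N$ with $\|x'-y\|=(i+1)\ell$, choose a parent $x\in\mathcal N$ with $\|x-y\|=i\ell$ and $\|x-x'\|=\ell$. Such a parent is obtained by moving $\ell$ records from a cell where $x'$ exceeds $y$ to a cell where it falls short. Let
$$B_{x'}=\{\Lambda_x\ge\theta_i,\ \Lambda_{x'}<\theta_{i+1}\}.$$
We claim that $\mathcal M_y(B_{x'})\le\beta_i$. Otherwise $\phi=\beta_i1_{B_{x'}}/\mathcal M_y(B_{x'})$ is a randomized test, and by (A7),
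$$\int\phi\,d\mathcal M_x\ge\theta_i\beta_i=\Psi(t_i),\qquad \int\phi\,d\mathcal M_{x'}<\theta_{i+1}\beta_i\le\Psi(t_i+h).$$
This contradicts $\rho(\mathcal M_x,\mathcal M_{x'})\le h$.

At most $(2i+3)^d$ points of $\mathcal N$ are at distance $(i+1)\ell$ from $y$. Let $F_j$ be the complement of the union of all the $B_{x'}$. Then
$$\mathcal M_y(F_j^c)\le\Psi(j+1)\sum_{i\ge0}(2i+3)^{-d}\le\Psi(j+1).$$
On $F_j$, induction along parents gives $\Lambda_x\ge\theta_i$ whenever $\|x-y\|=i\ell$. Hence, for every event $B$ and every $x\in\mathcal N$,
$$\mathcal M_y(B\cap F_j)\le\frac{\Psi(j+1)}{\Psi(j+b_d+\mu\|x-y\|)}\,\mathcal M_x(B). \tag{A8}$$

Let $\nu_j$ be the restriction of $\mathcal M_y$ to $F_j\setminus\bigcup_{i<j}F_i$, and let $m_j$ be its mass. Then $\sum_j\nu_j=\mathcal M_y$, $m_0\ge1/2$, and $m_j\le\Psi(j)$ for $j\ge1$. Define
$$K_{y,0}=\frac{\nu_0}{m_0},\qquad K_{y,j}=\frac{\nu_j}{\Psi(j)}+\Big(1-\frac{m_j}{\Psi(j)}\Big)K_{y,0}\quad(j\ge1).$$
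By (A8), each of $K_{y,0}$ and $\nu_j/\Psi(j)$ is at most $\mathcal M_x/\Psi(j+b_d+\mu\|x-y\|)$. Also $2\Psi(j)K_{y,j}\ge\nu_j$ for all $j\ge0$. These two facts give (A6). □

### A.0.4 | Proof of Theorem 1(iii)

Given $\mathcal M$, the analyst takes a point $Y\in\mathcal N$ nearest to $\hat x$ and samples from $K_{Y,J}$. Let $Q_x$ be the resulting law when the true table is $x$. First suppose that $x\in\mathcal N$.

*Events that are rare under $\mathcal M_x$.* By (A2), $\mu\|Y-x\|\le\|Z\|+d\mu/2+1$. Put
$$R'=R+b_d+1+d\mu/2,\qquad T=(\|Z\|+J-R)_+ .$$
Suppose that $\mathcal M_x(B)\le\Psi(R'+t+2)$ with $t\ge3$, so that $2\mathcal M_x(B)\le\Psi(R'+t)$. By (A6) and the log-concavity of $\Psi$,
$$Q_x(B)\le\mathrm E\min\Big\{1,\frac{\Psi(R'+t)}{\Psi(R'+T)}\Big\}\le\mathrm E\min\Big\{1,\frac{\Psi(t)}{\Psi(T)}\Big\}.$$
Lemma 1(a) gives $P(\Psi(T)<a)\le2a$ for all $a>0$. Therefore
$$Q_x(B)\le\int_0^1\min\Big\{1,\frac{2\Psi(t)}a\Big\}\,da=2\Psi(t)\Big\{1+\log\frac1{2\Psi(t)}\Big\}\le(2+2t+t^2)\Psi(t)\le\Psi(t-3).$$
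The last step uses (A1) and $2+2t+t^2\le e^{3t-9/2}$ for $t\ge3$. With $c_1=R'+5$, we have shown that
$$\mathcal M_x(B)\le\Psi(t+c_1)\ \Longrightarrow\ Q_x(B)\le\Psi(t)\qquad(t\ge0). \tag{A9}$$

*Events that are rare under $Q_x$.* If $\|Z\|<1/(4d)$, then (A2) gives $\|\hat x-x\|<\ell/2$, so $Y=x$. By Lemma 1(b) and (A6),
$$Q_x\ge\sum_j2e^{-A}\Psi(j)K_{x,j}\ge e^{-A}\mathcal M_x .$$
With $c_2=\sqrt{2A}$, (A1) then gives
$$Q_x(B)\le\Psi(t+c_2)\ \Longrightarrow\ \mathcal M_x(B)\le\Psi(t)\qquad(t\ge0). \tag{A10}$$

*All events.* Write $\mathcal M_x(B)=\Phi(a)$ and $Q_x(B)=\Phi(a')$. If $a\le-c_1$, then (A9) gives $a'\le a+c_1$. If $a'\ge c_2$, then (A10) applied to $B^c$ gives $a'\le a+c_2$. In the remaining case, $a'<c_2<a+c_1+c_2$. Thus $\rho(Q_x,\mathcal M_x)\le c_1+c_2$ on $\mathcal N$.

Both $Q$ and $\mathcal M$ are $\mu$-GDP, and every table is within distance $1/\mu$ of $\mathcal N$. Hence, for all $x\in\mathcal X$,
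$$\rho(Q_x,\mathcal M_x)\le c_1+c_2+2=R+\frac{d\mu}2+b_d+\sqrt{2A}+8 .$$
Lemma 1(c) and the bound on $b_d$ complete the proof. □

### A.0.5 | Proof of Theorem 2

We first show that a release which can simulate all tests yields a small confidence set for the table.

> **Lemma 3.** Suppose that every $\mu$-GDP test can be simulated from $\mathcal U$ with error at most $c$ in $\rho$ at every table. Let $\mathcal X_0\subset\mathcal X$, $\alpha\in(0,1)$ and $b=\sqrt{2\log(|\mathcal X_0|/\alpha)}$. Then a post-processing of $\mathcal U$ produces a possibly empty set $\mathcal C\subset\mathcal X_0$ of diameter at most $2(c+b)/\mu$, such that $P_x(x\in\mathcal C)\ge1-\alpha$ for every $x\in\mathcal X_0$.

*Proof.* For each $y\in\mathcal X_0$, simulate the $\mu$-GDP test $\phi_y(x)=\Phi(c+b-\mu\|x-y\|)$. Let $\mathcal F$ be the set of $y$ for which the simulation outputs one. Under $x\in\mathcal X_0$, we have $P(x\notin\mathcal F)\le\Psi(b)$. We also have $P(y\in\mathcal F)\le\Psi(b)$ whenever $\mu\|x-y\|>2(c+b)$.

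Let $\mathcal C$ consist of the members of $\mathcal F$ that are within distance $2(c+b)/\mu$ of all members of $\mathcal F$. It has the stated diameter, and $P_x(x\notin\mathcal C)\le|\mathcal X_0|\Psi(b)\le\alpha$. □

Let $\mathcal U$ be a $\mu$-GDP release, and let $c$ be as in Lemma 3. Then $\mathcal C$ is also $\mu$-GDP. We bound $c$ from below.

*Proof of (i).* We use Assouad's method. Let $\ell=\lfloor1/\mu\rfloor$, so that $1/2\le\ell\mu\le1$, and let $m=\lfloor\min\{d/2,n\mu\}\rfloor$. We may assume $m\ge1$. For $\theta\in\{0,1\}^m$, place $\ell$ records in cell $2i-\theta_i$ for each $i\le m$, and add the remaining $n-m\ell$ records to the first cell. Distances between these tables equal $\ell$ times the Hamming distance.

Apply Lemma 3 with $\alpha=0.1$, and estimate $\theta$ by any member of $\mathcal C$, or arbitrarily if $\mathcal C$ is empty. The expected Hamming error is at most $4(c+b)+0.1m$.

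On the other hand, for two laws with $\rho\le1$, the two error probabilities of any test sum to at least $2\Psi(1/2)>0.6$. Under the uniform prior, each coordinate of $\theta$ is therefore misestimated with probability at least $0.3$. It follows that
$$c\ge\frac m{20}-\sqrt{2\log(10\cdot2^m)}\ge\frac m{40}-C ,$$
which proves (i).

*Proof of (ii).* By enlarging $C$, we may assume that $d$ is large. We turn the confidence set into a function with small support and small Dirichlet energy, and then apply an uncertainty inequality. A related use of Fisher information in DP appears in Dong et al. (2021).

*Step 1: a function on a lattice.* Let $\ell=\lceil d^{-3}/\mu\rceil$ and $h=\ell\mu\in[d^{-3},2d^{-3}]$. For $\theta$ in the box
$$\{\theta\in\mathbb Z^d\cap H:\ 0\le\theta_i\le d^4\text{ for }i\ge2\},$$
put $x(\theta)=n\mathbf e_1+\ell\theta$. This is a table because $n\mu\ge2d^2$. Apply Lemma 3 to these tables with $\alpha=d^{-8}$, so that $b\le C\sqrt{d\log d}$.

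Let $a(\theta)$ be the unit vector whose entries are the square roots of the probabilities, under $x(\theta)$, of the finitely many values of $\mathcal C$. By Blackwell's theorem, two laws with $\rho\le h$ are a common post-processing of $N(0,1)$ and $N(h,1)$ (Blackwell, 1953; Dong et al., 2022). Thus, for a move $v$ with $\theta$ and $\theta+v$ in the box,
$$\|a(\theta+v)-a(\theta)\|_2^2\le2(1-e^{-h^2/8})\le h^2/4 .$$

Let $\chi$ be the unit vector in $\ell^2(\mathbb Z)$ proportional to $\sin(\pi t/d^4)1\{0\le t\le d^4\}$. Its first difference has norm at most $\pi d^{-4}$. Put $F^0(\theta)=a(\theta)\prod_{i\ge2}\chi(\theta_i)$, with value zero outside the box. Write $|\cdot|$ for the $L^2$ norm over $\theta$ and the entries. Then
$$|F^0|=1,\qquad |F^0(\cdot+v)-F^0|\le h/2+2\pi d^{-4}.$$
Obtain $F(\theta)$ from $F^0(\theta)$ by setting to zero the entries indexed by sets that do not contain $x(\theta)$. Lemma 3 gives $|F-F^0|\le d^{-4}$. Hence
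$$|F|\ge1-d^{-4},\qquad|F(\cdot+v)-F|\le h\Big(\frac12+\frac9d\Big). \tag{A11}$$
Each entry of $F$ is supported on a set of diameter at most $2(c+b)/h$.

*Step 2: smoothing.* Extend $F$ to $H$ by making it constant on the lattice translates of the half-open parallelepiped spanned by $\mathbf e_i-\mathbf e_1$, $i\ge2$. This cell has diameter at most $d$. Normalize Lebesgue measure so that it has volume one, which preserves (A11).

Let $\tilde F$ be the convolution of $F$ with the law of $\sum_{i<i'}\xi_{ii'}(\mathbf e_i-\mathbf e_{i'})$, where the $\xi_{ii'}$ are independent and uniform on $[0,1]$. The derivative of $\tilde F$ along a move is an average of translates of the corresponding difference of $F$. Thus $|\partial_v\tilde F|\le h(1/2+9/d)$.

The convolution involves shifts of norm at most $d^2/2$. For each position within a cell, such a shift changes the lattice point by a fixed sum of at most $d^2$ moves. By (A11), $|\tilde F-F|\le C/d$.

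For $z\in H$, we have $\sum_{i<i'}(z_i-z_{i'})^2=d\|z\|_2^2$. Applying this identity to gradients yields
$$\frac{|\nabla\tilde F|^2}{|\tilde F|^2}\le h^2\Big(\frac d8+C\Big).$$
Some nonzero entry of $\tilde F$ satisfies the same inequality. Its support has diameter at most $2(c+b)/h+2d^2$.

Rescale the domain of this entry by the factor $h$. Then multiply it by a cosine bump supported on an interval of length one in the direction $\mathbf 1/\sqrt d$. This adds $\pi^2$ to the Rayleigh quotient and at most $\sqrt d/2$ to the diameter. Taking a neighbourhood of the convex hull of the support, we obtain a bounded open convex set $\mathcal K\subset\mathbb R^d$ with
$$\lambda_1(\mathcal K)\le\frac d8+C,\qquad\operatorname{diam}\mathcal K\le2r,\qquad r=c+C\sqrt{d\log d}.$$
Here $\lambda_1$ is the first Dirichlet eigenvalue of the Laplacian, and the diameter is taken in $\|\cdot\|$.

*Step 3: the uncertainty inequality.* Brascamp and Lieb (1976, Section 6) prove that, for bounded open convex sets,
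$$\lambda_1\big((\mathcal K+\mathcal K')/2\big)\le\{\lambda_1(\mathcal K)+\lambda_1(\mathcal K')\}/2 .$$
Take $\mathcal K'=-\mathcal K$. Since $(\mathcal K-\mathcal K)/2$ lies in $\mathcal B=\{\|z\|_1<2r\}$, we get $\lambda_1(\mathcal B)\le d/8+C$.

The operator $-d^2/dt^2+|t|$ on $\mathbb R$ has ground state $\mathrm{Ai}(|t|-a_1)$ and lowest eigenvalue $a_1$. By scaling, for $\beta>0$ and $\psi\in H^1(\mathbb R)$,
$$\int\psi'^2+\beta\int|t|\psi^2\ge a_1\beta^{2/3}\int\psi^2 .$$
Applying this in each coordinate and summing gives $\lambda_1(\mathcal B)\ge da_1\beta^{2/3}-2r\beta$. With $\beta^{1/3}=da_1/(3r)$, we conclude that
$$\frac{(da_1)^3}{27r^2}\le\frac d8+C .$$
Thus $r\ge c_*d-C$, which proves (ii). □

### A.0.6 | Proof of Theorem 3

We use $|\mathcal X|\le(n+1)^d$ and the standard multinomial bounds
$$(n+1)^{-d}e^{-n\mathrm{KL}(x/n\,|\,p)}\le P_p(x)\le e^{-n\mathrm{KL}(x/n\,|\,p)}. \tag{A12}$$
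The functions $\Gamma(\cdot\,|\,p)$ and $\Gamma_0$ are $\mu_0^2$-Lipschitz on $\mathcal S_d$. The function $\Gamma(\cdot\,|\,p)$ is convex and vanishes only at $p$.

*Proof of (i).* Let $y_n\in\mathcal X$ with $y_n/n\to w$. For $\mu$-GDP tests $\phi_n$, we claim that, along any subsequence,
$$\phi_n(y_n)\ge\tfrac12\ \Longrightarrow\ \mathrm E_p\phi_n\ge e^{-n\Gamma(w|p)-o(n)}. \tag{A13}$$
To see this, let $q$ attain $\Gamma(w\,|\,p)$. Choose tables $x_n$, supported within the support of $q$, with $x_n/n\to q$. GDP gives
$$\phi_n(x_n)\ge\Psi(\mu\|x_n-y_n\|)=\exp\{-n\mu_0^2\|w-q\|^2/2+o(n)\}.$$
Multiplying by $P_p(x_n)$ and using (A12) proves (A13).

Now let $\phi_n$ have level $e^{-n\lambda}$, and suppose that $\Gamma_0(w)<\lambda$. Applying (A13) under a suitable $p_0\in\mathcal P_0$ shows that $\phi_n(y_n)<1/2$ for all large $n$. Applying it to $1-\phi_n$ then bounds the type II error at $p$ below by $e^{-n\Gamma(w|p)-o(n)}$.

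By continuity, it remains to show that $\{\Gamma_0<\lambda\}$ is dense in $\{\Gamma_0\le\lambda\}$. If $\Gamma_0(w)\le\lambda$ and $0<\theta<1$, choose $p_0\in\mathcal P_0$ with $\Gamma(w\,|\,p_0)<\lambda/(1-\theta)$. By convexity, $\Gamma_0((1-\theta)w+\theta p_0)<\lambda$, and this point is within distance $\theta$ of $w$.

*Proof of (ii).* Put $R_1=R+d\mu/2$ and $T=(\mu\|\hat x-x\|-R_1)_+$. By (A2) and Lemma 1(a), $P(T^2>a\mid x)\le e^{-a/2}$ for all real $a$. Choosing $q=x/n$ in the definition of $\Gamma$ gives
$$\sqrt{2n\,\Gamma(\hat x/n\,|\,p)}\le R_1+\sqrt{2n\,\mathrm{KL}(x/n\,|\,p)+T^2}.$$
Summing over $x$ and using (A12), we obtain
$$P_p\Big\{\sqrt{2n\,\Gamma(\hat x/n\,|\,p)}>R_1+t\Big\}\le(n+1)^de^{-t^2/2}\qquad(t\ge0). \tag{A14}$$
Since $\Gamma_0\le\Gamma(\cdot\,|\,p_0)$ for each $p_0\in\mathcal P_0$, the test (4) has level $\alpha$.

Let $\alpha=e^{-n\lambda}$. Because $R_1=o(\sqrt n)$, acceptance means that $\Gamma_0(\hat x/n)\le\lambda_n$ for a sequence $\lambda_n\ge\lambda$ tending to $\lambda$. On that event, $\Gamma(\hat x/n\,|\,p)\ge\mathcal E(\lambda_n,p)$. By compactness and continuity, $\mathcal E(\lambda_n,p)\to\mathcal E(\lambda,p)$. Now (A14) bounds the type II error above by $e^{-n\mathcal E(\lambda,p)+o(n)}$, and part (i) supplies the matching lower bound. □

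### A.0.7 | Proof of Theorem 4

(i) Given $x$, the Gaussian table has density $c_n\exp\{-n\mu_0^2\|u/n-x/n\|_2^2/4\}$. Its marginal density under $p$ is at most $c_n$.

Let $q$ attain $\Gamma_{\rm G}$, and take tables $x_n$ with $x_n/n\to q$. Keeping only the term $x_n$ and using (A12), we see that the marginal density under $p_0$ is at least $c_ne^{-n\Gamma_{\rm G}-o(n)}$, uniformly on $\{\|u/n-p\|_2\le n^{-1/4}\}$. This set has probability tending to one under $p$. Integrating the test over it proves (i). The argument also applies along subsequences.

(ii) For $z\in H$, the positive and negative parts each have $\ell_1$ norm $\|z\|$. Hence $\|z\|_2^2\le2\|z\|^2$, with equality only for multiples of a move. It follows that $\Gamma_{\rm G}\le\Gamma$.

If equality holds, a minimizer $q$ for $\Gamma$ also minimizes the expression defining $\Gamma_{\rm G}$, and $p-q=tv$ for some move $v$ and real $t$. This minimizer has positive entries, since the inward derivative of $\mathrm{KL}(\cdot\,|\,p_0)$ at the boundary is $-\infty$. Stationarity gives
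$$q_i\propto p_{0i}\exp(\mu_0^2tv_i/2).$$
So $p=q+tv$ is determined by $(v,t)$ and lies on one of finitely many smooth curves. These curves have measure zero when $d\ge3$.

(iii) By (ii), we can choose $p$ and numbers $\Gamma_{\rm G}<\lambda'<\lambda<\Gamma$. The test (4) with $\alpha=e^{-n\lambda}$ is $\mu$-GDP. The probit of its size is at most $-\sqrt{2n\lambda}+o(\sqrt n)$. The probit of its power at $p$ is $\sqrt{2n\mathcal E(\lambda,p)}+o(\sqrt n)$, where $\mathcal E(\lambda,p)>0$. Choose
$$0<c<\min\big\{\sqrt{2\mathcal E(\lambda,p)},\ \sqrt{2\lambda}-\sqrt{2\lambda'}\big\}.$$
Suppose that the Gaussian table has deficiency below $c\sqrt n$ for infinitely many $n$. Along that subsequence, simulating (4) gives tests based on the Gaussian table with power tending to one and size eventually at most $e^{-n\lambda'}$. This contradicts (i). □
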